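# On the Densities at Which Plug-in Bandwidth Selectors Are Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the square integrable densities at which a plug-in bandwidth selector is asymptotically optimal for integrated squared error. The answer is the same for all selectors whose pilot bandwidth is smaller than one, and larger than the selected bandwidth, by a power of the sample size $n$. These include the Park–Marron rule, the Sheather–Jones rule, and the direct rules with normal pilots and any fixed number of stages. Optimality holds if and only if the density is, in a precise sense, either almost twice differentiable or barely square integrable. Unless the smallest mean integrated squared error is $n^{-4/5+o(1)}$ or $n^{o(1)}$, a power of $n$ is lost along a subsequence. We also prove a converse to the theorem of Park (1989): the Park–Marron selector has relative error $O_P(n^{-4/13})$ if and only if the density has a square integrable third derivative. The Sheather–Jones selector has relative error $O_P(n^{-5/14})$ if and only if the density lies in the Besov space $B^{93/28}_{2,\infty}$.

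## 1. Introduction

A kernel density estimator needs a bandwidth, and this is usually chosen by cross-validation or by a plug-in rule. See Wand and Jones (1995) for both methods. The scope of least squares cross-validation is well understood, since Stone (1984) showed it to be asymptotically optimal at every bounded density. Plug-in rules are much less variable, but their theory assumes extra smoothness.

Park and Marron (1990) obtained the relative rate $n^{-4/13}$ for densities with more than four derivatives. Park (1989) showed that part of this assumption came from the proof, and that more than three derivatives suffice. Faster rules were given by Sheather and Jones (1991) and Jones, Marron and Park (1991). Park's result raises the question of which conditions belong to the plug-in method itself.

The earlier results known to us do not answer this. The positive ones give sufficient conditions; a recent example is Kabgani and Lotfian (2026). The lower bounds of Hall and Marron (1991) concern the worst member of a class, and not a given density. The closest work is that of van Es and Hoogstrate (1997), who studied the failure of plug-in rules to adapt fully to jumps and kinks. Loader (1999) documented their oversmoothing in difficult problems.

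In this paper we give necessary and sufficient conditions at a single density, assumed only to be square integrable. In the language of Kerkyacharian and Picard (2002), we find the maxisets of plug-in selectors. Section 3 contains the counterpart of Stone's theorem, which turns out to be a dichotomy. Section 4 treats Park's class of selectors and the Sheather–Jones rule, and identifies the densities at which their usual rates hold. The proofs are in section 5.

## 2. Plug-in Bandwidth Selectors

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let
$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}.$$
Write $R(g)=\int g^2$ and $\sigma_K^2=\int x^2K(x)dx$. Put $\mathrm{ISE}(h)=R(\hat f_h-f)$ and $\mathrm{MISE}(h)=E\,\mathrm{ISE}(h)$, and let $h_{\rm MISE}$ be any minimizer of the latter.

As in Chiu (1991), we work in the frequency domain. The characteristic functions of $f$, $K$ and the sample are $\phi$, $\kappa$ and $\phi_n$. Integrals over frequencies are over $(0,\infty)$ unless limits are shown. The kernel estimators of $R(f^{(j)})$ have the form
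$$\hat R_j(a)=\pi^{-1}\int t^{2j}\psi(at)\{|\phi_n(t)|^2-\delta/n\}\,dt. \tag{2.1}$$
Here $\psi$ is the Fourier transform of a pilot kernel. The diagonal terms are removed if $\delta=1$ and kept if $\delta=0$.

Put $c_K=R(K)/\sigma_K^4$. We call $\hat h$ a *plug-in selector at $f$* if there are a random pilot bandwidth $\hat a$ and an $\varepsilon>0$ such that, with probability tending to one,
$$n\hat h^5\hat R_2(\hat a)=c_K \tag{2.2}$$
and
$$n^{\varepsilon}\hat h\le\hat a\le n^{-\varepsilon}. \tag{2.3}$$
Equation (2.2) is the usual asymptotic formula for the bandwidth, with $R(f'')$ estimated. Subject to (2.3), the pilot may depend on the data in any way.

In the following examples, $\hat C$ and $\hat C_j$ are statistics converging in probability to positive constants. They contain the scale estimate and the reference density. When the pilot is a function $a(h)$, the selector is any measurable choice of a root of $nh^5\hat R_2(a(h))=c_K$ in the window $[n^{-1},n^{-1/5}\log n]$.

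The *Park–Marron selector* has $\psi=\kappa^2$, $\delta=1$ and
$$a(h)=\hat Ch^{10/13}. \tag{2.4}$$

The *Sheather–Jones selector* has the standard normal $K$, $\psi(t)=e^{-t^2/2}$, $\delta=0$ and
$$a(h)=\{6\sqrt2\,\hat R_2(b_2)/\hat R_3(b_3)\}^{1/7}h^{5/7},\qquad b_j=\hat C_jn^{-1/(2j+3)}. \tag{2.5}$$

The *direct selectors* also have $\psi(t)=e^{-t^2/2}$ and $\delta=0$. For a fixed $\ell\ge2$ they start from $b_\ell=\hat Cn^{-1/(2\ell+3)}$ and compute
$$b_j=\{c_j/(n\hat R_{j+1}(b_{j+1}))\}^{1/(2j+3)},\qquad j=\ell-1,\dots,1, \tag{2.6}$$
with positive constants $c_j$ and $c_1=c_K$. Then $\hat h=b_1$ and $\hat a=b_2$.

Theorem 4.1 shows that all of these are plug-in selectors at every square integrable density.

## 3. The Theorems

The following conditions are in force throughout.

(A1) $K$ is a symmetric probability density with finite fourth moment, and $|\kappa(t)|+|t\kappa'(t)|\le C(1+t)^{-1}$.

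(A2) $\psi$ is continuously differentiable, $0\le\psi\le1$, $1-\psi(t)\le Ct^2$, and $\psi(t)+|t\psi'(t)|\le C(1+t)^{-6}$.

(A3) $R(f)<\infty$.

Condition (A1) admits the normal, Epanechnikov and biweight kernels. Both (A1) and (A2) hold with $\psi=\kappa^2$ for the normal kernel and for the kernels in the following earlier result.

**Theorem 3.1** (Park (1989)) Let $K$ have compact support and four Hölder continuous derivatives. Let $f$ have compact support and Hölder smoothness $2+\nu$. For the Park–Marron selector with a root-$n$ consistent scale estimate,

(a) $\hat h/h_{\rm MISE}-1=O_P(n^{-4\nu/13})$ if $0<\nu\le1$;

(b) $n^{4/13}(\hat h/h_{\rm MISE}-1)$ is asymptotically normal if $\nu>1$.

To state the new results, put
$$\mu(dt)=\pi^{-1}|\phi(t)|^2dt,\qquad V(T)=\int_0^Tt^4\mu(dt),\qquad U(T)=\int_T^\infty\mu(dt).$$
Thus $V(T)$ increases to $R(f'')\le\infty$, and $U(T)$ decreases from $R(f)$ to zero. We write $f\in\mathcal B^s$ if $U(T)=O(T^{-2s})$. This is the Besov space $B^s_{2,\infty}$.

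For a function $F$ that is positive for large $T$, consider three conditions as $T\to\infty$.

(S1) $F(T^2)/F(T)\to1$.

(S2) $F(T^2)/F(T)$ is bounded away from zero and infinity.

(S3) $F(T)=T^{o(1)}$.

For monotone $F$ each condition implies the next, and $T^2$ may be replaced by any fixed power greater than one. Define
$$\rho_n=\mathrm{ISE}(\hat h)\big/\inf_{h>0}\mathrm{ISE}(h).$$

**Theorem 3.2** Let $\hat h$ be a plug-in selector at $f$.

(a) $\rho_n\to1$ in probability if and only if $V$ or $U$ satisfies (S1).

(b) $\rho_n=O_P(1)$ if and only if $V$ or $U$ satisfies (S2).

(c) $\rho_n=O_P(n^\eta)$ for every $\eta>0$ if and only if $V$ or $U$ satisfies (S3). This is the case exactly when $\min_h\mathrm{MISE}(h)$ is $n^{-4/5+o(1)}$ or $n^{o(1)}$. Otherwise $\limsup_nP(\rho_n>n^\eta)=1$ for some $\eta>0$.

The two alternatives have different causes. Under the condition on $V$, the pilot sees nearly all of the curvature that matters. Under the condition on $U$, the density is so rough that the choice of bandwidth hardly matters. The main point is that there is no third possibility, however irregular $\phi$ may be. In particular, a density cannot achieve optimality by alternating between the two types at different frequencies.

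Only the first alternative gives the correct bandwidth.

**Theorem 3.3** Let $\hat h$ be a plug-in selector at $f$.

(a) $\hat h/h_{\rm MISE}\to1$ in probability if and only if $V$ satisfies (S1).

(b) $\hat h/h_{\rm MISE}-1=O_P(n^{-\gamma})$ for some $\gamma>0$ if and only if $f\in\mathcal B^s$ for some $s>2$.

The gap between the alternatives remains even if the pilot is oversmoothed arbitrarily slowly.

**Theorem 3.4** Suppose that (2.2) holds with probability tending to one, and that $\hat a\to0$ and $\hat h/\hat a\to0$ in probability. If $\rho_n=O_P(1)$, then $\min_h\mathrm{MISE}(h)$ is $n^{-4/5+o(1)}$ or $n^{o(1)}$.

**Remark 3.1** The gamma density with shape $k>1/2$ has $|\phi(t)|^2=(1+t^2)^{-k}$. Every plug-in selector is optimal for $k>5/2$, is optimal in order only for $k=5/2$, and loses a power of $n$ for $k<5/2$. By Pólya's criterion there are densities with $\phi(t)^2\sim t^{-5}/\log t$, and densities with $\phi(t)^2\sim\{t\log t\,(\log\log t)^2\}^{-1}$. These realize the two alternatives in Theorem 3.2(a), and both have $R(f'')=\infty$.

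**Remark 3.2** Loader (1999) objected that the smoothness assumed for plug-in rules would be better spent on a higher order estimator. By Theorem 3.3(b), weaker assumptions cannot remove this objection. Wherever a plug-in selector has a polynomial rate, $f\in\mathcal B^s$ for some $s\in(2,4)$. A fourth order kernel then attains MISE of order $n^{-2s/(2s+1)}$, which is smaller than $n^{-4/5}$.

## 4. Exact Rates for Classes of Plug-in Selectors

Park (1989, section 4) proposed pilots proportional to $h^pn^{-q}$. With $\beta=p/5+q$, these are
$$a(h)=\hat Cn^{-\beta}(n^{1/5}h)^p. \tag{4.1}$$
We take $0<\beta<1/5$, $\psi=\kappa^2$ and $\delta=1$, and denote the selector by $\hat h(p,\beta)$. Park's main class has $\beta=2/13$, and $p=10/13$ then gives (2.4). Put $p_\beta=5(1-\beta)/4$, so that $p_{2/13}=55/52$.

**Theorem 4.1** (a) The selectors $\hat h(p,\beta)$ with $p<p_\beta$, the Sheather–Jones selector and the direct selectors exist with probability tending to one. They are plug-in selectors at every $f$ satisfying (A3).

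(b) If $p>p_\beta$, there is a gamma density for which neither $V$ nor $U$ satisfies (S3), and yet a root $\hat h(p,\beta)$ can be chosen with $\rho_n=O_P(1)$.

So the threshold $p_\beta$ cannot be raised. We now characterize the relation
$$\hat h/h_{\rm MISE}-1=O_P(n^{-\gamma}). \tag{4.2}$$

**Theorem 4.2** Let $\hat h=\hat h(p,\beta)$ with $p<p_\beta$, and let $\gamma>0$.

(a) If $\gamma>\min(2\beta,1-9\beta/2)$, then (4.2) holds for no $f$.

(b) If $\gamma<2\beta$ and $\gamma\le1-9\beta/2$, then (4.2) holds if and only if $f\in\mathcal B^{2+\gamma/(2\beta)}$.

(c) If $\gamma=2\beta\le1-9\beta/2$, then (4.2) holds if and only if $R(f''')<\infty$.

(d) If $\beta=2/13$ and $R(f''')<\infty$, then
$$n^{4/13}(\hat h/h_{\rm MISE}-1)\Rightarrow N\left(\frac{\sigma_K^2a_*^2R(f''')}{5R(f'')},\ \frac{2R(f)R(K''*K'')}{25a_*^9R(f'')^2}\right).$$
Here $a_*=C_*\{c_K/R(f'')\}^{p/5}$ and $C_*$ is the limit of $\hat C$.

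Thus for $\nu<1$ the rate $n^{-4\nu/13}$ of Theorem 3.1 holds exactly on $\mathcal B^{2+\nu}$. The limit law holds exactly when $R(f''')<\infty$.

**Theorem 4.3** Let $2/7<\gamma\le5/14$. The Sheather–Jones selector satisfies (4.2) if and only if $f\in\mathcal B^{12/7+9\gamma/2}$. In particular, it attains $n^{-5/14}$ exactly on $\mathcal B^{93/28}$.

**Remark 4.1** The Sheather–Jones rule does not dominate the Park–Marron rule in rate. To attain $n^{-4/13}$ it needs smoothness $282/91>3$. At a gamma density with shape $3.55$, the older rule attains this rate and the newer one does not.

**Remark 4.2** Remark 4.2 of Park (1989) suggests choosing $(p,q)$ freely to improve on $n^{-4/13}$. In the range of Theorem 4.2 no choice improves the exponent at any density. The improvements of Sheather and Jones (1991) and of Jones, Marron and Park (1991) keep the diagonal terms. We have not treated the boundary $p=p_\beta$, nor characterized (4.2) for the Sheather–Jones rule at a given $\gamma\le2/7$.

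## 5. Proofs

Constants may depend on $f$, $K$ and $\psi$. "With high probability" means with probability tending to one. We may assume $\varepsilon\le1/10$ in (2.3).

Put $w=(1-\kappa)^2$. By (A1), $w(u)\asymp\min(1,u^4)$, $|uw'(u)|\le Cw(u)$, and
$$\tfrac14\sigma_K^4u^4(1-Cu^2)\le w(u)\le\tfrac14\sigma_K^4u^4,\qquad uw'(u)=\sigma_K^4u^4\{1+O(\min(1,u^2))\}. \tag{5.1}$$
For $x\ge1$ define
$$B(h)=\int w(ht)\mu(dt),\qquad A_x(h)=\frac{R(K)}{xh}+B(h),$$
$$m(x)=\inf_hA_x(h),\qquad L(x)=x^{4/5}m(x).$$
Also put $R_j(a)=\int t^{2j}\psi(at)\mu(dt)$. Parseval's identity gives
$$\mathrm{MISE}(h)=A_n(h)-n^{-1}\int\kappa(ht)^2\mu(dt). \tag{5.2}$$

We have $c\min(1,h^4)\le B(h)\le C$ and $B(0+)=0$. Moreover,
$$B(h)\le CB(h'),\qquad B(h')/h'^4\le CB(h)/h^4\qquad(h\le h'). \tag{5.3}$$
Hence $m$ decreases to zero and $L\ge c$. Multiplying $h$ by $(x'/x)^{1/5}$ shows that $L(x)\le CL(x')$ for $x\le x'$. By (5.2), both $\min_h\mathrm{MISE}(h)$ and $A_n(h_{\rm MISE})$ equal $m(n)+O(n^{-1})$.

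The first lemma controls the random errors. Results like part (a) are classical for bounded densities; see Stone (1984) and Marron and Härdle (1986).

**Lemma 5.1** (a) $\sup_{h>0}|\mathrm{ISE}(h)/A_n(h)-1|\to0$ in probability.

(b) For $0<\omega\le1$,
$$E\sup_{a\le\omega}\frac{a^4|\hat R_2(a)-E\hat R_2(a)|}{A_n(a)}\le C\omega^{1/4}.$$

**Proof** With $\Delta=\phi_n-\phi$, put
$$Z_1(g)=\int g\,(|\Delta|^2-E|\Delta|^2)\,dt,\qquad Z_2(g)=\int g\,\mathrm{Re}(\Delta\bar\phi)\,dt.$$

The off-diagonal part of $Z_1(g)$ is a degenerate U-statistic. Its kernel is the doubly centered version of $G(x-y)$, where $G(x)=\int g(t)\cos(tx)dt$. The density of $X_1-X_2$ is at most $R(f)$, so the variance of this part is at most $2n^{-2}R(f)R(G)$. The diagonal part equals $-2Z_2(g)/n$, and $|Z_2(g)|\le2\|g\|_2\|\phi\|_2$.

Next, $Z_2(g)$ is the centered sample mean of $v(x)=\int g\,\mathrm{Re}(e^{itx}\bar\phi)dt$, and $\int v^2f\le\|v\|_\infty\|v\|_2\|f\|_2$. Therefore
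$$EZ_1(g)^2\le Cn^{-2}\|g\|_2^2,\qquad EZ_2(g)^2\le Cn^{-1}\|g\phi\|_1\|g\phi\|_2. \tag{5.4}$$
If $f$ is bounded, we also have $EZ_2(g)^2\le Cn^{-1}\|g\phi\|_2^2$.

Both $\mathrm{ISE}(h)-\mathrm{MISE}(h)$ and $h^4\{\hat R_2(h)-E\hat R_2(h)\}$ have the form
$$Z(h)=Z_1(g_1(h\,\cdot))+Z_2(g_2(h\,\cdot)).$$
Up to constant factors, $(g_1,g_2)$ is $(\kappa^2,\kappa-\kappa^2)$ in the first case and $(u^4\psi,u^4\psi)$ in the second. In both cases
$$|g_1|+|ug_1'|\le C(1+u)^{-2},\qquad |g_2|+|ug_2'|\le C\min(u^2,u^{-1}).$$
By (5.4) and the Cauchy–Schwarz inequality, for $h\le6/5$,
$$E|Z(h)|+E|hZ'(h)|\le C\{n^{-1}h^{-1/2}+n^{-1/2}h^{-1/4}B(h)^{1/2}\}\le Ch^{1/4}A_n(h).$$

On any *block* $I=[h_0,6h_0/5]$, the fundamental theorem of calculus gives
$$E\sup_I|Z|\le\sup_{h\in I}\{E|Z(h)|+E|hZ'(h)|\}. \tag{5.5}$$
Since $A_n$ varies by a bounded factor on a block, summing over blocks proves (b). It also proves (a) for $h\le n^{-1/10}$.

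For $h>n^{-1/10}$ we have $B(h)\ge cn^{-2/5}$, whereas
$$R(\hat f_h-E\hat f_h)\le C\int(1+n^{-1/10}t)^{-2}|\Delta|^2dt=O_P(n^{-9/10}).$$
Thus $\mathrm{ISE}(h)$ and $A_n(h)$ are both uniformly equivalent to $B(h)$ there. ■

The next lemma bounds a plug-in bandwidth from below in terms of the optimal risk at a smaller sample size.

**Lemma 5.2** Suppose that (2.2) holds with high probability, and that $\hat a\to0$ and $\hat h/\hat a\to0$ in probability. Let $r=r_n\in[1,n^{1/5}]$ be nonrandom with $P(\hat a\ge r\hat h)\to1$. Then, with high probability, $(n\hat h)^{-1}\le C_1r^{-4}$ and
$$A_n(\hat h)\ge m(x)\left\{1-C_1\Big(\frac nx\Big)^{1/5}\frac{L(n/r^5)}{L(x)}\right\}\quad\text{for all }x\ge1. \tag{5.6}$$
The constant $C_1$ does not depend on $r$.

**Proof** We have $E\hat R_2(a)=(1-n^{-1})R_2(a)+O(n^{-1}a^{-5})$ and $R_2(a)\le Ca^{-4}B(a)$. By (2.2),
$$n^{-1}\hat a^{-5}=(\hat h/\hat a)^5\hat R_2(\hat a)/c_K.$$
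Lemma 5.1(b) therefore gives
$$\hat R_2(\hat a)=R_2(\hat a)+o_P(1)\,\hat a^{-4}B(\hat a). \tag{5.7}$$
Under (2.3), the factor $o_P(1)$ is $O_P(n^{-\varepsilon/4})$.

By (2.2), (5.7) and (5.3), with high probability
$$(n\hat h)^{-1}\le C\hat h^4\hat a^{-4}B(\hat a)\le Cr^{-4}B(r\hat h).$$
This proves the first claim.

Now consider $A_{n/r^5}(h)$. For $h\le r\hat h$ its first term is at least $R(K)r^4/(n\hat h)$. For $h\ge r\hat h$ its second term is at least $cB(r\hat h)\ge c'r^4/(n\hat h)$. Hence $m(n/r^5)\ge cr^4/(n\hat h)$, that is,
$$\hat h^{-1}\le Cn^{1/5}L(n/r^5).$$
Inserting this in $A_n(\hat h)\ge B(\hat h)\ge m(x)-R(K)/(x\hat h)$ gives (5.6). ■

We next relate the optimal risk to $V$ and $U$. Put $\Lambda=\frac54\{R(K)\sigma_K\}^{4/5}$. The function $R(K)/(xh)+\sigma_K^4h^4W/4$ has minimum $\Lambda x^{-4/5}W^{1/5}$. This is attained when $xh^5W=c_K$, and the first term then contributes four fifths of it.

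**Lemma 5.3** (a) $V$ satisfies (S3) if and only if $L$ does. In that case, for each $u\in(0,1/5)$ there is $\zeta>0$ such that
$$\Lambda V(x^u)^{1/5}-O(x^{-\zeta})\le L(x)\le\Lambda V(x)^{1/5}+O(x^{-\zeta}). \tag{5.8}$$

(b) For every $f$,
$$\{1-o(1)\}U(x^2)\le m(x)\le\{1+o(1)\}U(x^{1/4})+O(x^{-1/4}). \tag{5.9}$$
Consequently each of (S1), (S2) and (S3) holds for $U$ if and only if it holds for $m$.

**Proof** (a) If $V$ satisfies (S3), dyadic summation gives $U(T)\le T^{-4+o(1)}$. The bound
$$B(h)\le\sigma_K^4h^4V(x)/4+4U(x)$$
then yields the upper inequality in (5.8), and so (S3) for $L$.

If $L$ satisfies (S3), the minimizer of $A_x$ is at most $x^{-1/5+o(1)}$, because $B(h)\ge c\min(1,h^4)$. By (5.1),
$$B(h)\ge\tfrac14\sigma_K^4h^4V(x^u)(1-Ch^2x^{2u}).$$
This yields the lower inequality, and so (S3) for $V$.

(b) Since $m(x)\to0$, the minimizer of $A_x$ eventually exceeds $1/x$. At that minimizer $w(ht)\to1$ uniformly in $t\ge x^2$, which gives the lower bound.

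For the upper bound, average $A_x(h)$ over $[x^{-3/4},x^{-1/2}]$ with respect to $dh/h$. For $t\le x^{1/4}$ we have $w(ht)\le C/x$. For every $t$ the average of $w(ht)$ is at most $1+C/\log x$, since $\int(w(u)-1)_+\,du/u<\infty$. This proves (5.9).

If either $U$ or $m$ satisfies (S3), the term $O(x^{-1/4})$ is negligible. The last assertion then follows by monotonicity. ■

The dichotomy comes from the following elementary lemma. We shall apply it with $g(y)$ close to $\log L(e^y)$. It says that once $g$ rises steeply over a long enough interval, it must continue to rise at nearly the largest possible slope.

**Lemma 5.4** Let $\theta\in[1/2,1)$, $\tau=(1-\theta)/2$, $c_0>0$ and $0\le\eta\le\tau/16$. Let $g$ be nondecreasing. Suppose that, for all large $y$ and all $z\in[0,y]$,
$$g(z)-g(\theta y)\ge\tfrac15(y-z)+c_0\quad\Longrightarrow\quad g(y)-g(z)\ge\tfrac45(y-z)-c_0-\eta y. \tag{5.10}$$
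Then one of the following holds.

(I) $g((1-\tau)y)-g(\theta y)\le5c_0+2\eta y$ for all large $y$.

(II) There is a positive sequence with $z_{j+1}=(1+\tau)z_j$ and
$$g(z_{j+1})-g(z_j)\ge\tfrac45(z_{j+1}-z_j)-c_0-\eta z_{j+1}\quad\text{for all }j.$$

**Proof** Put $d_0(z)=20c_0+8\eta z$, so that $d_0(z)\le\tau z$ for large $z$. Call a pair $(z,d)$ *steep* if
$$d_0(z)\le d\le\tau z\quad\text{and}\quad g(z)-g(z-d)\ge d/4.$$

Suppose that $(z,d)$ is steep with $z$ sufficiently large, and put $y=z+d$. Then $\theta y\le z-d$ and $d/4\ge d/5+c_0$. So the premise of (5.10) holds, and
$$g(y)-g(z)\ge4d/5-c_0-\eta y\ge d/2.$$
Let $d'=\min(2d,\tau y)$. We have $d'\ge d$ and $d'\ge d_0(y)$, so $(y,d')$ is steep. Moreover $d'/y\ge\min\{4d/(3z),\tau\}$. On iteration the ratio $d/z$ reaches $\tau$ in finitely many steps and stays there. This gives (II).

Otherwise there is no steep pair with large first coordinate. For large $y$ put $d=d_0(y)$ and $z=y-d$. Then
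$$g(y)-g(z)<d/4<4d/5-c_0-\eta y.$$
So the premise of (5.10) fails. Since $z\ge(1-\tau)y$, this gives (I). ■

**Proof of Theorem 3.2** By Lemma 5.1(a) we may replace $\rho_n$ by $A_n(\hat h)/m(n)$. Lemma 5.2 applies with $r=n^\varepsilon$. In particular $\hat h\ge1/n$ with high probability.

*Step 1: sufficiency.* Suppose that $V$ satisfies (S3). With high probability,
$$\hat a^{-4}B(\hat a)\le C\{V(n)+n^4U(n)\}=n^{o(1)}.$$
Hence $\hat R_2(\hat a)\le n^{o(1)}$, and (2.2) and (2.3) give $\hat a\ge n^{\varepsilon-1/5-o(1)}$. By (A2), for every $T$,
$$V(n^{\varepsilon/2})(1-Cn^{-\varepsilon})\le R_2(\hat a)\le V(T)+C(\hat aT)^{-6}T^4U(T).$$
Take $T=n^{1/5-\varepsilon/2}$ and use (5.7). With high probability,
$$V(n^{\varepsilon/2})-n^{-\varepsilon/5}\le\hat R_2(\hat a)\le V(n^{1/5-\varepsilon/2})+n^{-\varepsilon/5}. \tag{5.11}$$

Writing $W=\hat R_2(\hat a)$, we have
$$A_n(\hat h)\le\Lambda n^{-4/5}\{\tfrac45W^{1/5}+\tfrac15V(n)W^{-4/5}\}+4U(n).$$
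With (5.8) and (5.11) this gives
$$A_n(\hat h)/m(n)\le\{1+o(1)\}\,V(n)/V(n^{\varepsilon/2}).$$

Suppose instead that $U$ satisfies (S3). With high probability $(n\hat h)^{-1}\le Cn^{-4\varepsilon}$ and $\hat h\le n^{-2\varepsilon}$. Splitting $B(\hat h)$ at $t=n^\varepsilon$ and $t=n^2$ gives
$$A_n(\hat h)\le Cn^{-4\varepsilon}+4\{U(n^\varepsilon)-U(n^2)\}+\{1+o(1)\}U(n^2).$$
By (5.9),
$$A_n(\hat h)/m(n)\le\{1+o(1)\}\{4U(n^\varepsilon)/U(n^2)-3\}.$$
These two bounds prove sufficiency in (a), (b) and (c).

*Step 2: necessity in (b) and (c).* Suppose that, for some $\Gamma$ and some small $\eta\ge0$,
$$\liminf_nP\{A_n(\hat h)\le\Gamma n^\eta m(n)\}>0.$$
For large $n$ this event meets the event in Lemma 5.2. With $\theta=1-5\varepsilon$, we obtain the nonrandom implication
$$L(x)/L(n^\theta)\ge2C_1(n/x)^{1/5}\quad\Longrightarrow\quad m(n)\ge m(x)/(2\Gamma n^\eta).$$

Put $g(y)=\sup_{0\le z\le y}\log L(e^z)$. This differs from $\log L(e^y)$ by a bounded amount. Also, $L$ changes by a bounded factor when its argument is at most doubled. Taking $x=e^z$ and $n=\lceil e^y\rceil$ therefore gives (5.10) for some $c_0$.

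In (b) we may take $\eta=0$. Since $1-\tau>\theta$, alternative (I) shows that $L$ satisfies (S2) and (S3). Then $V$ satisfies (S2) by (5.8). Alternative (II) gives $m(e^{z_{j+1}})\ge c\,m(e^{z_j})$. By monotonicity $m$ satisfies (S2), and hence so does $U$.

In (c) we may take every small $\eta>0$. Summing (I) or (II) along a geometric sequence gives, respectively,
$$\limsup_{x\to\infty}\frac{\log L(x)}{\log x}\le C\eta\qquad\text{or}\qquad\limsup_{x\to\infty}\frac{-\log m(x)}{\log x}\le C\eta,$$
where $C$ depends only on $\theta$. One of these holds along a sequence $\eta\to0$. Thus $L$ or $m$ satisfies (S3), and Lemma 5.3 gives the equivalences in (c). Only a positive lower limit of the probability was used, so the last assertion of (c) follows too.

*Step 3: necessity in (a).* Suppose that $\rho_n\to1$. By (b), $U$ or $V$ satisfies (S2).

If $U$ does, then $L(x)=x^{4/5+o(1)}$. For $x=n^{1-\varepsilon}$ the expression in braces in (5.6) is $1-n^{-3\varepsilon+o(1)}$. Hence $m(n)\sim m(n^{1-\varepsilon})$, and $U$ satisfies (S1).

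Now let $V$ satisfy (S2). We can choose nonrandom numbers $h_n$ among the values of $\hat h$, and $e_n\downarrow0$, such that $A_n(h_n)\le(1+e_n)m(n)$ and $c_K/(nh_n^5)$ obeys the bounds in (5.11).

Let $k$ and $J$ be integers with $k$ large and $2\le J\le k^{\varepsilon/4}$. Put
$$u_1=(1-2\varepsilon)/5,\qquad u_2=(1-\varepsilon)/5,\qquad W_k=V(k^{u_1})+k^{-\varepsilon/5}.$$
For $k\le n\le J^2k$ we have $n^{1/5-\varepsilon/2}\le k^{u_1}$, and hence
$$R(K)/(nh_n)\le\tfrac45\Lambda n^{-4/5}W_k^{1/5}.$$
Using the bandwidth $h_{jk}$ at sample size $(j-1)k$ gives, for $J<j\le J^2$,
$$m((j-1)k)\le(1+e_k)m(jk)+\frac{4\Lambda W_k^{1/5}}{5(j-1)(jk)^{4/5}}.$$
Iterate this inequality, noting that
$$\sum_{j>J}\tfrac45(j-1)^{-1}j^{-4/5}\le(1+J^{-1})J^{-4/5}.$$
Together with (5.8), the result is
$$\Lambda V(k^{u_2})^{1/5}-O(k^{-\zeta})\le L(Jk)\le(1+e_k)^{J^2}\big\{J^{-4/5}L(J^2k)+(1+J^{-1})\Lambda W_k^{1/5}\big\}. \tag{5.12}$$

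By (S2), $L(J^2k)\le CW_k^{1/5}$ with $C$ independent of $J$. Let $k\to\infty$ and then $J\to\infty$. This gives $V(k^{u_2})/V(k^{u_1})\to1$, which is (S1). ■

**Proof of Theorem 3.3** (a) Let $V$ satisfy (S1). By (5.11), $n\hat h^5V(n)\to c_K$ in probability. By (5.8) and its proof, $h=h_{\rm MISE}$ satisfies
$$R(K)/(nh)+\sigma_K^4h^4V(n)/4\le\{1+o(1)\}\Lambda n^{-4/5}V(n)^{1/5}.$$
This forces $nh_{\rm MISE}^5V(n)\to c_K$, so $\hat h/h_{\rm MISE}\to1$.

Conversely, let $\hat h/h_{\rm MISE}\to1$. Since $|hA_n'(h)|\le CA_n(h)$, we get $\rho_n\to1$. So $V$ or $U$ satisfies (S1). Lemma 5.2 gives $(nh_{\rm MISE})^{-1}=O(n^{-4\varepsilon})$. Using at sample size $n$ the optimal bandwidth for size $2n$, we find
$$m(n)\le m(2n)+O(n^{-4\varepsilon}).$$
Summation gives $m(n)=O(n^{-4\varepsilon})$, which excludes the condition on $U$.

(b) Suppose that (4.2) holds. Then $V$ satisfies (S1), and (5.12) holds with $e_k=O(k^{-\gamma}+k^{-1/5})$. Take $J$ to be the integer part of a sufficiently small power of $k$. Since $L$ and $V$ satisfy (S3), it follows that $V(k^{u_2})-V(k^{u_1})$ is bounded by a negative power of $k$. Hence $V(2T)-V(T)$ is bounded by a negative power of $T$, and $f\in\mathcal B^s$ for some $s>2$.

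For the converse, assume at first only that $R(f'')<\infty$. Put
$$D(a)=\int t^4\min(1,a^2t^2)\mu(dt),$$
so that $D(a)\ge ca^2$ for $a\le1$. By the proof of (a), $h_{\rm MISE}\asymp n^{-1/5}$. Differentiating (5.2) and using (5.1) gives
$$R_n^*:=c_K/(nh_{\rm MISE}^5)=R(f'')+O(D(n^{-1/5})). \tag{5.13}$$
The last term of (5.2) contributes $O(n^{-3/5})$, which is absorbed in the remainder. From (2.2),
$$\hat h/h_{\rm MISE}-1=\{1+o_P(1)\}\frac{R_n^*-\hat R_2(\hat a)}{5R(f'')}. \tag{5.14}$$

For $0<\zeta<2$, dyadic summation shows that $D(a)=O(a^\zeta)$ if and only if $f\in\mathcal B^{2+\zeta/2}$. In that case $R(f'')-V(T)=O(T^{-\zeta})$. Then (5.11), (5.13) and (5.14) give a polynomial rate. ■

**Proof of Theorem 3.4** Lemma 5.2 applies with every fixed $r$. As in Step 2 above, (5.10) holds for large $y$ with $\eta=0$ and with $y-5\log r$ in place of $\theta y$. The constant $c_0$ does not depend on $r$.

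Fix $d\ge20c_0$ and put $g_j=g(jd)-g((j-1)d)$. Take $5\log r=2d$, $z=jd$ and $y=z+d$. For large $j$, the inequality $g_j\ge d/5+c_0$ then implies $g_{j+1}\ge4d/5-c_0$. So either $g_j\ge4d/5-c_0$ for all large $j$, or $g_j<d/5+c_0$ for all large $j$.

If the first case occurs for every such $d$, then $\liminf g(y)/y\ge4/5$, and $m$ satisfies (S3).

Otherwise fix a $d$ for which the second case occurs. The conclusion of (5.10) fails at $z=jd$, $y=z+d$, so its premise fails for each fixed $r$ and all large $j$. Taking $5\log r=(k+1)d$ gives
$$g(jd)-g((j-k)d)<d/4.$$
Hence $\limsup g(y)/y\le1/(4k)$ for every $k$, and $L$ satisfies (S3). ■

**Proof of Theorem 4.1** (a) We use two bounds. First, $|\hat R_j(a)|\le Ca^{-2j-1}$ always. Second, if $a\to0$ in probability, then with high probability
$$\hat R_j(a)\ge c-C\delta n^{-1}a^{-2j-1}.$$
This follows by restricting the term $|\phi_n|^2$ in (2.1) to $t\le1$. The statements below hold with high probability for some $\varepsilon>0$.

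For (4.1), put $z=n^{1/5}h\in[n^{-4/5},\log n]$. Since $p<p_\beta$,
$$a(h)/h=\hat Cn^{1/5-\beta}z^{p-1}\ge n^\varepsilon$$
throughout the window. If $p\ge0$, then also $a(h)\le n^{-\varepsilon}$ throughout. If $p<0$, the first bound gives $a\le Cz$ at any root, and hence $a\le Cn^{-\beta/(1-p)}$. So every root satisfies (2.3).

At the upper end of the window, $nh^5\hat R_2(a(h))\to\infty$ by the second bound. At the lower end it tends to zero. Indeed, it is $O_P((h/a)^4)$ by Lemma 5.1(b) if $p\ge0$, and $O_P(n^{5\beta-4})$ by the first bound if $p<0$. A root exists by continuity.

For normal pilots with $\delta=0$, comparison of the integrands gives
$$\hat R_{j+1}(b)\le Cb^{-2}\hat R_j(a)\qquad(b\ge2a).$$
In (2.5) we therefore have $cn^{-2/9}h^5\le a(h)^7\le Cn^{5/7}h^5$. This gives (2.3) throughout the window, and a root exists as before.

In (2.6), the second bound gives $b_j\le Cn^{-1/(2j+3)}$ for each $j$. So $b_\ell/b_{\ell-1}$ exceeds a positive power of $n$. Moreover, when $b_{j+1}\ge2b_j$,
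$$(b_j/b_{j-1})^{2j+1}=c\,nb_j^{2j+1}\hat R_j(b_j)\ge c'(b_{j+1}/b_j)^2.$$
Downward induction gives (2.3).

(b) Define $r\in(1,5)$ by
$$1/r=1/5+(1/5-\beta)/(p-1),$$
and take the gamma density with shape $r/2$. Then $V(T)\asymp T^{5-r}$, $U(T)\asymp T^{1-r}$, $B(h)\asymp h^{r-1}$ and $R_2(a)\sim ca^{r-5}$.

For $h=zn^{-1/r}$ with $z$ fixed, $a(h)=\hat Cz^pn^{-1/r}$. By Lemma 5.1(b),
$$nh^5\hat R_2(a(h))\to c'z^{5-p(5-r)}=c'z^{5r\beta}$$
in probability. So with high probability there is a root with $z$ in a fixed compact subset of $(0,\infty)$. At this root $A_n(h)\asymp m(n)$, and Lemma 5.1(a) finishes the proof. ■

**Proof of Theorem 4.2** By Theorem 3.3(b), we may assume in both directions that $D(a)=O(a^\zeta)$ for some $\zeta>0$. Then $f$ is bounded, and $\hat a/a_n\to1$ in probability, where $a_n=a_*n^{-\beta}$. We begin with a bias and variance expansion of the kind used by Hall and Marron (1987) and Park (1989).

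Put $s_n=n^{-1}a_n^{-9/2}$ and $D_\psi(a)=R(f'')-R_2(a)$. Since $1-\kappa(u)^2\asymp\min(1,u^2)$, we have $D_\psi\asymp D$. Also $|aD_\psi'(a)|\le CD(a)$, so $D_\psi(\hat a)/D_\psi(a_n)\to1$.

With $g_a(t)=t^4\psi(at)$,
$$\hat R_2(a)-E\hat R_2(a)=\pi^{-1}\{Z_1(g_a)+2Z_2(g_a)\}.$$
We have $\|g_a\phi\|_2^2\le Ca^{-4}D(a)$, and the same bound holds for $a\,\partial g_a/\partial a$. By (5.5),
$$Z_2(g_{\hat a})=O_P\big(a_n^{1/4}\{s_nD(a_n)\}^{1/2}\big)=o_P(s_n+D(a_n)).$$
Applying (5.4) to the derivative gives, for small $\omega$,
$$E\sup_{|a/a_n-1|\le\omega}|Z_1(g_a)-Z_1(g_{a_n})|\le C\omega s_n.$$
So $\hat a$ may be replaced by $a_n$ in $Z_1$, with error $o_P(s_n)$.

The diagonal part of $\pi^{-1}Z_1(g_{a_n})$ is negligible. The rest is $2n^{-2}a_n^{-5}\sum_{i<j}H(X_i,X_j)$, where $H$ is the doubly centered version of $(K''*K'')\{(x-y)/a_n\}$. Put $G(x,y)=E\,H(X_1,x)H(X_1,y)$. Theorem 1 of Hall (1984) states that such a degenerate sum is asymptotically normal with mean zero and variance $n^2EH^2/2$, provided that
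$$(EG^2+n^{-1}EH^4)/(EH^2)^2\to0.$$

Before and after centering, the kernel has operator norm $O(a_n)$ on $L^2(f)$, because $f$ and $u^4\psi(u)$ are bounded. Hence
$$EH^2\sim a_nR(f)R(K''*K''),\qquad EG^2=O(a_n^3),\qquad EH^4=O(a_n).$$
Hall's condition holds, and (5.13) and (5.14) yield
$$5R(f'')\Big(\frac{\hat h}{h_{\rm MISE}}-1\Big)=\{1+o_P(1)\}D_\psi(a_n)+s_nN_n+O_P(D(n^{-1/5})), \tag{5.15}$$
where $N_n\Rightarrow N(0,2R(f)R(K''*K''))$.

Thus (4.2) holds if $\gamma\le1-9\beta/2$ and $D(a)=O(a^{\gamma/\beta})$. We show that both conditions are necessary.

Assume (4.2), and put $\gamma'=\min(\gamma,1-9\beta/2)$. By (5.15),
$$D(n^{-\beta})\le C\{n^{-\gamma'}+D(n^{-1/5})\}.$$
So any exponent $\zeta$ in $D(a)=O(a^\zeta)$ can be replaced by $\min\{\gamma'/\beta,\zeta/(5\beta)\}$. As $5\beta<1$, finitely many repetitions give $D(a)=O(a^{\gamma'/\beta})$.

If $\gamma>\gamma'$, then $D(a_n)=O(s_n)$ and $D(n^{-1/5})=o(s_n)$. Now (5.15) forces $N_n+D_\psi(a_n)/s_n\to0$ in probability. This contradicts the nondegenerate limit of $N_n$. Hence $\gamma=\gamma'$.

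Parts (a) and (b) follow from $D(a)\ge ca^2$ and the description of $\mathcal B^s$ after (5.14). By monotone convergence $D(a)/a^2\to R(f''')$, which gives (c). If $R(f''')<\infty$, then $D_\psi(a)\sim\sigma_K^2a^2R(f''')$, and (5.15) gives (d). ■

**Proof of Theorem 4.3** By Theorem 3.3(b), we may assume that $f\in\mathcal B^s$ for some $s>2$. Below, $\zeta$ denotes a positive exponent that may change from line to line. By (5.11) and Lemma 5.1(b), both $\hat R_2(\hat a)$ and $\hat R_2(b_2)$ equal $R(f'')+O_P(n^{-\zeta})$.

Put $\xi_j(a)=\hat R_j(a)-E\hat R_j(a)$. For every $k\ge0$ we have $u^k\psi(u)^2\le C_k\psi(6u/5)$. Hence (5.4), in its version for bounded $f$, and (5.5) give
$$E\sup_I|\xi_j|\le C\big\{n^{-1}a^{-2j-1/2}+n^{-1/2}a^{3-2j}(\min_IR_3)^{1/2}\big\} \tag{5.16}$$
for $j=2,3$ and $I=[a,6a/5]$. In particular,
$$\hat R_3(b_3)=R_3(b_3)\{1+O_P(n^{-1/6})\}.$$
Summing (5.16) over blocks also gives
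$$\xi_2(\hat a)=O_P\big(\hat a^{9/4}\{R_3(\hat a)+n^{-1}\hat a^{-7}\}\big).$$

We have $\hat R_2(\hat a)=(1-n^{-1})R_2(\hat a)+d_n+\xi_2(\hat a)$, where $d_n$ is the diagonal term. By (2.2) and (2.5),
$$d_n=\frac{3}{\sqrt{2\pi}\,n\hat a^5}=\frac{\hat a^2}{2}\,\hat R_3(b_3)\,\frac{\hat R_2(\hat a)}{\hat R_2(b_2)}. \tag{5.17}$$
Thus $n^{-1}\hat a^{-7}\asymp R_3(b_3)$ with high probability.

We first show that (4.2) with $\gamma>2/7$ implies $R(f''')<\infty$. For the normal kernel $uw'(u)\ge u^4e^{-u^2}$, and the last term of (5.2) increases with $h$. The first order condition therefore gives $R_n^*\ge\int t^4\exp(-h_{\rm MISE}^2t^2)\mu(dt)$. Since $e^{-x}-e^{-y}\ge(y-x)e^{-y}$,
$$(\hat a^2/2-h_{\rm MISE}^2)R_3(\hat a)\le R_n^*-R_2(\hat a)\le d_n+|\xi_2(\hat a)|+O_P(n^{-\gamma}).$$
Divide by $\hat a^2/2$, noting that
$$h_{\rm MISE}/\hat a=O_P(n^{-\varepsilon}),\qquad \hat a^{-2}n^{-\gamma}=O_P\big(n^{2/7-\gamma}R_3(b_3)^{2/7}\big).$$
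As $R_3(b_3)$ is bounded below, we obtain
$$R_3(\hat a)\le R_3(b_3)\{1+O_P(n^{-\zeta})\}.$$

With high probability $\hat a\le n^{-2/15}<n^{-1/8}\le b_3$. Since $R_3$ is nonincreasing, it follows that $R_3(a/2)\le R_3(a)\{1+O(a^\zeta)\}$ as $a\to0$. The product of these factors over dyadic $a$ converges. Hence $R(f''')=R_3(0+)<\infty$.

The Besov condition of the theorem also implies $R(f''')<\infty$, so we now assume this. Then $\hat a\asymp n^{-1/7}$ with high probability, and $\xi_2(\hat a)=O_P(n^{-5/14})$ by (5.16). The last ratio in (5.17) is $1+O_P(n^{-2/7})$. Together with (5.13), these facts give
$$R_n^*-\hat R_2(\hat a)=\int t^4\{1-\psi(\hat at)-\tfrac12\hat a^2t^2\psi(b_3t)\}\mu(dt)+O_P(n^{-5/14}).$$

With high probability, the expression in braces is nonnegative and at most $Cn^{-2/7}t^2\min(1,n^{-2/9}t^2)$. It is at least $cn^{-2/7}t^2$ for $n^{1/9}\le t\le2n^{1/9}$. By (5.14), the lower bound shows that (4.2) implies
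$$\int_T^{2T}t^6\mu(dt)=O(T^{-9(\gamma-2/7)}).$$
Since $0<9(\gamma-2/7)<2$, the upper bound and dyadic summation give the converse. This last condition is equivalent to $f\in\mathcal B^{12/7+9\gamma/2}$. ■
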